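\documentclass{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\vt}{\vartheta}
\newcommand{\KL}[2]{\mathsf{D}_{\mathsf{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Trainability in Multimodal Contrastive Learning:\\
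Wide Hadamard-CLIP Can Stop After One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stuart and Wolf proved that Hadamard-CLIP can approximate any joint distribution of any number of modalities. They asked whether training finds such approximations, and suggested a mean-field analysis. We show that for three or more modalities, and gradient flow from the standard random initialization, the answer is no. We first identify the limit of large latent dimension, for arbitrary smooth backbones and under a generic nondegeneracy condition on the data. After a plateau, whose length we compute, a single latent coordinate escapes and follows a finite-dimensional differential equation. We then show that this coordinate can use up the unit norm of the embeddings so quickly that no other coordinate ever grows. On the $n$-bit XOR benchmark, which the model can represent in dimension $n$, it learns at most one bit in infinite time, with probability tending to one as the dimension grows. Moreover, appending one salient parity bit to an arbitrary distribution can prevent the model from learning anything about that distribution. These failures persist under small changes of the encoders and of the data. They have no counterpart for pairwise scores with free embeddings at fixed temperature.
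\end{abstract}

\section{Introduction}
A universal approximation theorem says that good parameters exist. It is useful in practice only if training reaches them. This paper studies that second step for contrastive models of $m\geq3$ modalities, and finds that the product structure which makes such a model universal can also prevent it from being trained. Subsection~\ref{ssec:back} reviews related work, Subsection~\ref{ssec:contrib} lists our results, and Subsection~\ref{ssec:not} fixes notation.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & CLIP, $m=2$ & Sum of pairs, $m\geq3$ & H-CLIP, $m\geq3$\\
\midrule
Universal for the joint \cite{SW} & yes & no & yes\\
Flow reaches the best model & yes (Prop.~\ref{prop:pairs}) & yes (Prop.~\ref{prop:pairs}) & no (Cor.~\ref{cor:xor})\\
\bottomrule
\end{tabular}
\caption{\textbf{Summary.} The second row refers to wide lookup-table encoders at fixed temperature. The negative entry also holds when the fusion weights are learned.}
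\end{table}

\subsection{Background and Literature Review}\label{ssec:back}

\paragraph{Contrastive Learning Beyond Two Modalities.}
CLIP \cite{Radford} scores a pair by the inner product of two unit vectors. Symile \cite{Saporta} scores a tuple by the sum of the coordinatewise products of its embeddings, and uses vector XOR as a test of dependence that no pair can see. Hadamard-CLIP (H-CLIP) \cite{SW} gives each coordinate a learned weight. Stuart and Wolf \cite{SW}, working in the population formulation of \cite{BST}, prove that H-CLIP is universal and that sums of pairwise scores are not. They leave optimization open. Zhang et al.\ \cite{Zhang} approach this question through the negatives: they bound the gradient reaching a higher-order term when pairwise scores already reject most negatives. That mechanism is absent from XOR, whose modalities are pairwise independent.

\paragraph{Training Dynamics.}
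Mean-field theory describes a wide network by the distribution of its neurons and, under suitable hypotheses, shows that limits of the flow are globally optimal \cite{CB,MMN,PPP}. In tensor factorization with vanishing initialization, components instead grow one at a time \cite{Razin}; see \cite{LLL} for matrices. We borrow from these works the picture of a race between components and of a limiting rank-one trajectory. For modified algorithms the process is known to continue until the target is fitted \cite{Wang,Ge}. For bimodal CLIP, Yaras et al.\ \cite{Yaras} show that a learned temperature is coupled to the geometry of the normalized embeddings. A coupling of this kind drives our result.

\paragraph{Feature Suppression.}
Easy features can slow the learning of harder ones under cross-entropy \cite{Pezeshki}. In experiments, a few shared bits suppress the other features in two-view contrastive learning \cite{Chen}, and embeddings may collapse to a subspace \cite{Jing}.

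\paragraph{Relationship of our Work to Existing Literature.}
We keep the standard initialization and send the latent dimension $d$ to infinity. The race then has a diverging number of participants, and is decided by a relative margin of order $1/\log d$. For $m=3$ the collective feedback through the normalization has the same order, so it must be computed. Unlike in tensor factorization, the first winner can end the process. The resulting suppression is permanent, and occurs with infinitely many negatives and without regularization. We know of no earlier proof that a universal contrastive architecture fails in this way from random initialization.

\subsection{Contribution and Paper Organization}\label{ssec:contrib}
Section~\ref{sec:setting} formulates the dynamics. Our contributions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{The wide limit has one active coordinate} (Section~\ref{sec:limit}). For $m\geq3$, nothing is learned for a time of order $(d/\log d)^{(m-2)/2}$. The flow then follows an equation with a single latent coordinate.
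\item \emph{Pairwise models are trainable} (Section~\ref{sec:pairs}). We record this for comparison; the argument is standard.
\item \emph{Traps exist at every width} (Section~\ref{sec:fail}). A parity constraint that the encoders can read creates an open set of parameters from which nothing else is learned.
\item \emph{Wide H-CLIP falls into them} (Section~\ref{sec:fail}). This is our main result, Theorem~\ref{thm:main}. We also observe that normalizing in $\ell^m$ removes the obstruction from the loss landscape.
\end{enumerate}
Full proofs are in the appendix.

\subsection{Notation}\label{ssec:not}
We write $x=(x_1,\dots,x_m)\in\XX=\prod_i\XX_i$, and $x_{-i}$ for $x$ without its $i$-th entry. The data law $\mu$ has marginals $\mu_i$ and $\mu_{-i}$. Euclidean and Frobenius norms are $|\cdot|$, and $\|\cdot\|$ is the total variation norm. For $\theta=(w_1,\dots,w_m)$ we put $\theta^\otimes=w_1\otimes\dots\otimes w_m$, and we identify a tensor $H$ with the polynomial $H(\theta)=\langle H,\theta^\otimes\rangle$. The gradient and distance on a unit sphere are $\grad$ and $\dist$. Throughout, $q=m-2$, and the constants $c,C>0$ never depend on $d$.

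\section{Dynamical Formulation}\label{sec:setting}
We specify the model and its training in Subsection~\ref{ssec:prob}, and rewrite the flow through finitely many order parameters in Subsection~\ref{ssec:order}.

\subsection{Problem Formulation}\label{ssec:prob}
\begin{assumption}[Encoders \& Initialization]\label{ass:main}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Backbones.} The maps $\psi_i(x_i;v)\in\RR^{p_i}$ do not depend on $d$. They are measurable in $x_i$ and smooth in a finite-dimensional parameter $v$. They and each of their $v$-derivatives are bounded, uniformly in $x_i$ and locally uniformly in $v$.
\item \emph{Heads.} The encoders are $\bar g_i=W_i\psi_i/|W_i\psi_i|$, with $W_i\in\RR^{d\times p_i}$.
\item \emph{Initialization.} The entries of the $W_i$ are independent $N(0,1/d)$. All fusion weights equal a fixed inverse temperature $\omega_0>0$. Finally $v=v_0$, where $\inf_{x_i}|\psi_i(x_i;v_0)|>0$.
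\end{enumerate}
\end{assumption}
A backbone is \emph{frozen} if it does not depend on $v$. One-hot backbones on finite alphabets give \emph{lookup tables}, that is, free embeddings. The H-CLIP tilting function and model are
\[
\Phi(x)=\sum_{k=1}^d\omega_k\prod_{i=1}^m\bar g_i(x_i)_k,\qquad
\mu^\Phi\propto e^{\Phi}\,\mu_1\otimes\dots\otimes\mu_m .
\]
The population contrastive loss is the convex functional
\[
\LL(\Phi)=\frac1m\sum_{i=1}^m\EE_{x\sim\mu}\Big[\log\int e^{\Phi(x_i',x_{-i})}\mu_i(\mathrm dx_i')-\Phi(x)\Big].
\]
Let $\II(\mu)$ be the average over $i$ of the mutual information between $x_i$ and $x_{-i}$. By \cite[Sec.~2]{SW},
\begin{equation}\tag{KL}\label{eq:kl}
0\leq \II(\mu)+\LL(\Phi)=\frac1m\sum_i\EE\,\KL{\mu_{x_i|x_{-i}}}{\mu^\Phi_{x_i|x_{-i}}}\leq\KL{\mu}{\mu^\Phi}.
\end{equation}
Since $\LL(0)=0$, we call $-\LL(\Phi)$ the \emph{information learned}. We train by
\begin{equation}\tag{Flow}\label{eq:flow}
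\dot W_i=-\nabla_{W_i}\LL,\qquad \dot v=-\nabla_v\LL,\qquad \dot\omega=-\eta\nabla_\omega\LL .
\end{equation}
The case $\eta>0$ is H-CLIP as proposed in \cite{SW}. The case $\eta=0$ is the score of \cite{Saporta} at fixed temperature. We allow discrete modalities. Replacing each symbol by an interval gives examples with Lebesgue densities, as assumed in \cite{SW}.

\subsection{Order Parameters}\label{ssec:order}
Let $w_{ik}$ be the $k$-th row of $W_i$. We call $\theta_k=(w_{1k},\dots,w_{mk})\in\RR^P$, $P=\sum_ip_i$, the $k$-th \emph{coordinate}. Put
\[
A=\sum_k\omega_k\theta_k^\otimes,\quad \Sigma_i=W_i^\top W_i,\quad y=(\Sigma_1,\dots,\Sigma_m,v),
\qquad\text{so that}\qquad
\Phi=\frac{\langle A,\psi_1\otimes\dots\otimes\psi_m\rangle}{\prod_i(\psi_i^\top\Sigma_i\psi_i)^{1/2}} .
\]
Thus $\LL=F(A,y)$, where $F$ does not depend on $d$. It is smooth where $\inf_{x_i}\psi_i^\top\Sigma_i\psi_i>0$ for all $i$, and $F(0,y)=0$. The derivative of $\LL$ at $\Phi$ is $-R_\Phi$, where
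\begin{equation}\label{eq:R}
R_\Phi=\mu-\frac1m\sum_i\mu_{-i}\otimes\mu^\Phi_{x_i|x_{-i}},\qquad
\|R_\Phi\|\leq2,\qquad\|R_\Phi-R_{\Phi'}\|\leq2\|\Phi-\Phi'\|_\infty .
\end{equation}
Define
\begin{equation}\label{eq:HL}
H=-\partial_AF=\int\bigotimes_i\frac{\psi_i}{(\psi_i^\top\Sigma_i\psi_i)^{1/2}}\,\mathrm dR_\Phi,\qquad
\Lambda_i=2\partial_{\Sigma_i}F=\int\Phi\,\frac{\psi_i\psi_i^\top}{\psi_i^\top\Sigma_i\psi_i}\,\mathrm dR_\Phi,
\end{equation}
and $\Lambda=\diag(\Lambda_1,\dots,\Lambda_m)$. Then \eqref{eq:flow} reads
\begin{equation}\tag{Coord}\label{eq:coord}
\dot\theta_k=\omega_k\nabla H(\theta_k)-\Lambda\theta_k,\qquad
\dot\omega_k=\eta H(\theta_k),\qquad \dot y=Y(A,y).
\end{equation}
The last equation stands for $\dot v=-\partial_vF$ and $\dot\Sigma_i=G_i+G_i^\top-\Lambda_i\Sigma_i-\Sigma_i\Lambda_i$, where $G_i$ contracts $H$ with $A$ in all indices except the $i$-th. Both $\Lambda$ and $Y$ vanish at $A=0$.

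\section{The Wide Limit}\label{sec:limit}
Let $m\geq3$. As $d\to\infty$, the initial value of $(A,y)$ tends to $(0,y_0)$, where $y_0=(I,\dots,I,v_0)$. Let $H_0$ be the value of $H$ at this point.

\begin{definition}[Leading Directions]
A \emph{leading direction} is a maximizer of $H_0$ on the unit sphere of $\RR^P$, and $h$ is the maximum. We call $H_0$ \emph{nondegenerate} if $h>0$ and the spherical Hessian is negative definite at every leading direction.
\end{definition}
Nondegeneracy is an open condition, and by Sard's theorem it holds for almost every tensor. It implies that there are finitely many leading directions. The limiting dynamics is
\begin{equation}\tag{One-Coord}\label{eq:one}
\dot\theta=\omega\nabla H(\theta)-\Lambda\theta,\qquad\dot\omega=\eta H(\theta),\qquad\dot y=Y(A,y),\qquad A=\omega\theta^\otimes .
\end{equation}
The other coordinates enter only through their share $\Sigma_i-w_iw_i^\top$ of the normalization.

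\begin{theorem}[One Active Coordinate]\label{thm:limit}
Let $m\geq3$ and $\eta\geq0$, let Assumption~\ref{ass:main} hold, and let $H_0$ be nondegenerate.
\begin{enumerate}[label=(\roman*)]
\item For each leading direction $\vt^*$, \eqref{eq:one} has a solution $\Gamma_{\vt^*}$, unique up to a time shift, with $(\theta,\theta/|\theta|,\omega,y)\to(0,\vt^*,\omega_0,y_0)$ as $t\to-\infty$. We call it an \emph{escape orbit}.
\item There are a random index $k^*$, a random leading direction $\vt^*$ and a random time
\[
t_d=\frac{1+o_{\mathbb P}(1)}{m(m-2)\,h\,\omega_0}\Big(\frac{d}{2\log d}\Big)^{(m-2)/2}
\]
such that, on every compact interval $\mathcal T$ on which the escape orbits exist,
\[
\sup_{t\in\mathcal T}\Big(\big|(\theta_{k^*},\omega_{k^*},y)(t_d+t)-\Gamma_{\vt^*}(t)\big|
+\max_{k\neq k^*}\big|(\theta_k,\omega_k-\omega_0)(t_d+t)\big|\Big)\longrightarrow0
\]
in probability as $d\to\infty$.
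\end{enumerate}
\end{theorem}
\begin{proof}
(Sketch; full details in Appendix~\ref{app:limit}.) While all coordinates are small, each nearly solves $\dot\theta=\omega_0\nabla H_0(\theta)$, whose solutions can blow up because $m\geq3$. The first two blow-up times differ by a relative amount of order $1/\log d$. To that accuracy, the interaction between coordinates only multiplies each time by a deterministic factor depending on its direction. The gap therefore survives, and the winner escapes alone.
\end{proof}
The proof uses only that $F$ is smooth and $F(0,\cdot)$ is constant. It therefore also covers the joint KL loss and InfoNCE with finitely many negatives. In each case the limiting score $\omega\prod_i\bar g_i(x_i)_{k^*}$ has rank one.

\section{CLIP and Sums of Pairs}\label{sec:pairs}
For pairwise scores each coordinate obeys a linear equation, and there is no race. The following is a dynamical form of the optimality argument of Burer and Monteiro \cite{BM}.

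\begin{proposition}[Pairwise Models Are Trainable]\label{prop:pairs}
Let $m\geq2$, let $\XX$ be finite and let $d\geq\sum_i|\XX_i|$. Train lookup tables with the score $\omega_0\sum_{i<j}\langle\bar g_i,\bar g_j\rangle$ by gradient flow on $\LL$, from the initialization {\rm(A3)}. For every $\mu$, the flow converges almost surely to a global minimizer.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pairs}.
\end{proof}

\section{Hadamard-CLIP: Contrastive Learning $m>2$}\label{sec:fail}
Theorem~\ref{thm:limit} leaves open whether further coordinates escape later. We show that they need not. A new coordinate of size $\delta$ takes squared norm $\delta^2$ away from the active one, but contributes only $\delta^m$ to the score. If the active coordinate always benefits from more norm, small coordinates therefore shrink.

\begin{definition}[Parity]
A \emph{parity} of $\mu$ is a function $\chi(x)=\prod_i\chi_i(x_i)$ that equals $1$ $\mu$-almost surely, where each $\chi_i:\XX_i\to\{\pm1\}$ takes both values with positive probability.
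\end{definition}

\begin{theorem}[Traps at Every Width]\label{thm:trap}
Let $m\geq3$, assume {\rm(A1)} and {\rm(A2)}, and let $\chi$ be a parity of $\mu$. Suppose that $\theta^\circ=(w_i^\circ)_i$ and $v^\circ$ satisfy, for all $i$,
\[
\inf_{x_i}\chi_i(x_i)\langle w_i^\circ,\psi_i(x_i;v^\circ)\rangle>0,\qquad \EE\,[\psi_i\psi_i^\top(x_i;v^\circ)]\succ0 .
\]
Put $b=\sum_{k\geq2}|\theta_k|^2$. There are $\epsilon,b_*,\omega_*>0$, independent of $d$, with the following property. Suppose that at some time $|\theta_1-\theta^\circ|+|v-v^\circ|<\epsilon$, $\max_{k\geq2}|\omega_k|<2\omega_0$, and
\[
\omega_1>\omega_*,\ \ b<e^{-6\omega_1}\quad\text{if }\eta>0;
\qquad\qquad
\omega_1=\omega_0,\ \ b<b_*\quad\text{if }\eta=0 .
\]
Then \eqref{eq:flow} exists for all later times, $\|\Phi_t-\omega_1(t)\chi\|_\infty\to0$, and $-\LL(\Phi_t)\leq\log2$ for all $t$.
\end{theorem}
\begin{proof}
(Sketch; full details in Appendix~\ref{app:trap}.) The matrix $\Lambda$ is positive definite, of size $\omega_1e^{-2\omega_1}$, while $\dot\omega_1$ has size $\eta e^{-2\omega_1}$. For $\eta>0$ this makes $b$ decay like $e^{-c\omega_1^2}$. The force that could grow a new coordinate thus vanishes faster than the force that suppresses it.
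\end{proof}

We next give a condition under which random initialization leads into a trap.

\begin{definition}[Parity Direction]\label{def:pd}
Let the backbones be frozen, with values in $\RR^{1+p}$, and let $\ee_1,\dots,\ee_m$ be unit vectors. We call $m^{-1/2}(\ee_1,\dots,\ee_m)$ a \emph{parity direction} if, for some $a>0$ and some parity $\chi$,
\[
\psi_i=a\chi_i\ee_i+\varphi_i,\quad \varphi_i\in\ee_i^\perp,\qquad
\EE\chi_i=0,\quad \EE[\chi_i\varphi_i]=0,\quad \EE[\varphi_i\varphi_i^\top]=I_{\ee_i^\perp},\quad|\varphi_i|^2\equiv p .
\]
\end{definition}
The conditions on $\varphi_i$ involve one modality at a time. The dependence between $\varphi_1,\dots,\varphi_m$ is unrestricted.

\begin{theorem}[Wide H-CLIP Stops After One Bit]\label{thm:main}
Let $m\geq3$, $\omega_0>0$ and $\eta\geq0$, and let Assumption~\ref{ass:main} hold. Suppose that $H_0$ is nondegenerate and that every leading direction is a parity direction. Then, with probability tending to one as $d\to\infty$, \eqref{eq:flow} exists for all times, $\|\Phi_t-\omega_{k^*}(t)\chi\|_\infty\to0$ for one of the associated parities $\chi$, and
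\[
-\LL(\Phi_t)\leq\log2,\qquad \KL{\mu}{\mu^{\Phi_t}}\geq\II(\mu)-\log2\qquad\text{for all }t\geq0 .
\]
The conclusion is stable. Given any $\tilde\psi_i$ satisfying {\rm(A1)}, there is $\varepsilon_0>0$ such that it also holds for the trainable backbones $\psi_i+\varepsilon\tilde\psi_i(\,\cdot\,;v)$, $|\varepsilon|\leq\varepsilon_0$, and with $\mu$ replaced by any law $\mu'$ on $\XX$ with $\|\mu'-\mu\|\leq\varepsilon_0$. If $\eta>0$, we require that the associated parities equal $1$ $\mu'$-almost surely.
\end{theorem}
\begin{proof}
(Sketch; full details in Appendix~\ref{app:main}.) The escape orbit of a parity direction can be computed, and it enters the trap of Theorem~\ref{thm:trap} in finite time. By Theorem~\ref{thm:limit}, so does the flow.
\end{proof}

We give two applications, also proved in Appendix~\ref{app:main}. The first is the standard test for higher-order contrastive models.

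\begin{corollary}[XOR]\label{cor:xor}
Let $m\geq3$ and $\XX_i=\{\pm1\}^n$, and let $\mu$ be uniform on $\{x_1\odot\dots\odot x_m=\mathbf 1\}$. Use linear encoders, affine encoders or lookup tables. For $d\geq n$, the supremum of the information learned over all parameters is $\II(\mu)=n\log2$. Yet for every $\omega_0>0$ and $\eta\geq0$,
\[
\lim_{d\to\infty}\mathbb P\Big(\inf_{t\geq0}\KL{\mu}{\mu^{\Phi_t}}\geq(n-1)\log2\Big)=1 .
\]
\end{corollary}
By stability, the one-bit bound also holds for training on a sufficiently large sample from $\mu$. At fixed temperature it holds on an open set of laws, including laws of full support.

The second application shows that the information lost can be of any kind.

\begin{corollary}[One Bit Hides Any Distribution]\label{cor:any}
Let $m\geq3$, let $\nu$ be any law of $(z_1,\dots,z_m)$, and let $\varphi_i(z_i)\in\RR^p$ satisfy $|\varphi_i|^2\equiv p$ and $\EE[\varphi_i\varphi_i^\top]=I$. Independently of $z$, draw uniform signs $\chi_i$ subject to $\prod_i\chi_i=1$. Put $x_i=(\chi_i,z_i)$ and $\psi_i=(a\chi_i,\varphi_i)$. For all sufficiently large $a$, Theorem~\ref{thm:main} applies. In particular, with probability tending to one, the score is asymptotically independent of $z$, and $\KL{\mu}{\mu^{\Phi_t}}\geq\II(\nu)$ for all $t$.
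\end{corollary}
For example, $\varphi_i/\sqrt p$ may be the indicator vector of a partition into $p$ cells of equal mass. For $d>p^m$ the model can then represent $s\chi+\Phi'(z)$ for every $s\in\RR$ and every $\Phi'$ that is constant on products of cells, using one coordinate per product. The failure is therefore due to training alone.

\begin{remark}[Scope]
The results concern gradient flow with $\omega_0$ and the backbones fixed as $d\to\infty$, and we give no explicit width. They do not contradict the experiments in \cite{Saporta,Zhang}, where product scores solve XOR at moderate width with practical optimizers. They show that expressivity and width cannot by themselves explain such success.
\end{remark}

The trap comes from the mismatch between the exponents $2$ and $m$. H\"older's inequality suggests normalizing in $\ell^m$, which leaves CLIP unchanged and keeps embeddings precomputable. The homogeneity argument of \cite{HV,VBB} then applies.

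\begin{proposition}[$\ell^m$ Normalization]\label{prop:lm}
Let $\XX$ be finite, fix $\omega_k=\omega_0$, and let the embeddings be free subject to $\|\bar g_i(x_i)\|_{\ell^m}=1$. Put $M=|\XX|+\sum_i|\XX_i|$ and let $d\geq2M$. For every $\mu$, each configuration is joined to a global minimizer by a continuous path along which $\LL$ does not increase.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lm}.
\end{proof}
With $\ell^2$ normalization and $m\geq3$ this fails at every width. For unit-norm lookup tables and $\eta=0$, the trap of Theorem~\ref{thm:trap} is an asymptotically stable point, hence a strict local minimum. For XOR with $n\geq2$ and large $\omega_0$, it is not global.

\section{Conclusion and Future Work}
For three or more modalities, gradient flow need not find the solutions that make Hadamard-CLIP universal. At the standard initialization its wide limit has one active coordinate, and normalization can make that coordinate the last. This happens on the purely higher-order dependence for which product scores were designed.

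Several questions remain. First, for learned $\omega$ our permanent failure uses an exact constraint, and we do not know whether generic laws of full support are eventually learned. Second, one would like to know how fast $\omega_0$ must grow with $d$ to avoid the trap. Third, Theorem~\ref{thm:trap} does not cover adaptive optimizers or a logarithmically parameterized temperature. Finally, Proposition~\ref{prop:lm} concerns the landscape only, and convergence of the flow under $\ell^m$ normalization is open.

\begin{thebibliography}{99}\small
\bibitem{BST} R.~Baptista, A.~Stuart, S.~Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134, 2025.
\bibitem{BM} S.~Burer, R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.
\bibitem{Chen} T.~Chen, C.~Luo, L.~Li. Intriguing properties of contrastive losses. NeurIPS, 2021.
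\bibitem{CB} L.~Chizat, F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{Ge} R.~Ge, Y.~Ren, X.~Wang, M.~Zhou. Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573, 2021.
\bibitem{HV} B.~Haeffele, R.~Vidal. Global optimality in neural network training. CVPR, 2017.
\bibitem{Jing} L.~Jing, P.~Vincent, Y.~LeCun, Y.~Tian. Understanding dimensional collapse in contrastive self-supervised learning. ICLR, 2022.
\bibitem{LLL} Z.~Li, Y.~Luo, K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
\bibitem{Loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem{MMN} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
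\bibitem{PPP} R.~Petit, C.~Poon, G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{Pezeshki} M.~Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS, 2021.
\bibitem{Radford} A.~Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
\bibitem{Razin} N.~Razin, A.~Maman, N.~Cohen. Implicit regularization in tensor factorization. arXiv:2102.09972, 2021.
\bibitem{Saporta} A.~Saporta, A.~Puli, M.~Goldstein, R.~Ranganath. Contrasting with Symile: simple model-agnostic representation learning for unlimited modalities. NeurIPS, 2024.
\bibitem{SW} A.~Stuart, F.~Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
\bibitem{VBB} L.~Venturi, A.~Bandeira, J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR} 20, 2019.
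\bibitem{Wang} X.~Wang, C.~Wu, J.~D.~Lee, T.~Ma, R.~Ge. Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356, 2020.
\bibitem{Yaras} C.~Yaras, S.~Chen, P.~Wang, Q.~Qu. Explaining and mitigating the modality gap in contrastive multimodal learning. arXiv:2412.07909, 2024.
\bibitem{Zhang} K.~Zhang, S.~Feng, X.~Shi, Z.~Wang, Y.~Wang. Learning what pairs miss for higher-order multimodal alignment. arXiv:2611.21372, 2026.
\end{thebibliography}

\appendix
\section{Technical Lemmas and Proofs}
The first subsection proves the wide limit and the second treats pairwise scores. The third constructs the traps, the fourth proves the main theorem and its corollaries, and the last treats $\ell^m$ normalization.

\subsection{The Wide Limit}\label{app:limit}
Let $V=m^{-1}\grad\log H_0$. By nondegeneracy, $\log H_0$ is strongly geodesically concave on a small ball around each leading direction. Hence two curves in such a ball with $\vt'=V(\vt)+f$ and $\hat\vt'=V(\hat\vt)$ satisfy
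\begin{equation}\label{eq:contract}
\dist(\vt,\hat\vt)'\leq-c\dist(\vt,\hat\vt)+|f| .
\end{equation}
This holds uniformly for tensors near $H_0$.

\subsubsection{Escape Orbits}
Write $r=|\theta|$, $\vt=\theta/r$, $\zeta=(\omega,y)$ and $\zeta_0=(\omega_0,y_0)$. By the \emph{forced system} we mean \eqref{eq:one} with $A=\omega\theta^\otimes+B(t)$.

\begin{lemma}[Escape Orbits]\label{lem:orbit}
Theorem~\ref{thm:limit}(i) holds, and there is $r_1>0$, which may be taken arbitrarily small, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item At radius $r\leq r_1$, the escape orbit has $|(\vt,\zeta)-(\vt^*,\zeta_0)|\leq Cr^2$.
\item Let $\epsilon$ be small. Suppose a forced solution starts at radius $\bar r<r_1$, with $(\vt,\zeta)$ within $\epsilon$ of the escape orbit at that radius. While $|B|\leq\epsilon\bar r^{\,q}$ and $r\leq r_1$, it has $\dot r\geq cr^{m-1}$ and is within $C\epsilon$ of the escape orbit at equal radius.
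\item The point of the escape orbit at radius $r_1$ depends continuously on $F$ in $C^\infty_{\rm loc}$, among functions with $F(0,\cdot)=0$. Here $\vt^*$ is continued as a local maximizer.
\end{enumerate}
\end{lemma}
\begin{proof}
Near $(r,\vt,\zeta)=(0,\vt^*,\zeta_0)$ we use $\ell=\log r$ as time. We have
\[
\dot\ell=m\omega r^qH(\vt)-\langle\vt,\Lambda\vt\rangle,\qquad
\dot\vt=\omega r^q\grad H(\vt)-(I-\vt\vt^\top)\Lambda\vt .
\]
If $B=0$, each of $\Lambda$, $\dot\zeta$ and $H-H|_{A=0}$ is $r^m$ times a smooth function of $(r,\vt,\zeta)$. The forcing changes each by $O(|B|)$. So $\dot\ell\geq cr^q$, and
\begin{equation}\label{eq:ell}
\frac{\mathrm d\vt}{\mathrm d\ell}=V_y(\vt)+r^2U_1+O(|B|r^{-q}),\qquad
\frac{\mathrm d\zeta}{\mathrm d\ell}=r^2U_2+O(|B|r^{-q}).
\end{equation}
Here $U_1,U_2$ are smooth functions of $(r,\vt,\zeta)$, and $V_y$ is defined like $V$ from the value of $H$ at $(0,y)$.

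Compare a forced and an unforced solution at equal radii. Let $\alpha$ and $\gamma$ be their distances in $\vt$ and $\zeta$. For small $r_1$, \eqref{eq:contract} and \eqref{eq:ell} give
\[
\alpha'\leq-c\alpha+C\gamma+C|B|r^{-q},\qquad \gamma'\leq Cr^2(\alpha+\gamma)+C|B|r^{-q}.
\]
Let $\Delta=\alpha(\bar r)+\gamma(\bar r)+\int|B|r^{-q}\,\mathrm d\ell$. Integrating, $\sup\alpha\leq C\sup\gamma+C\Delta$ and $\sup\gamma\leq Cr_1^2\sup(\alpha+\gamma)+C\Delta$. For small $r_1$ it follows that
\begin{equation}\label{eq:stab}
\sup(\alpha+\gamma)\leq C\Delta .
\end{equation}

The unforced solution started at $(\bar r,\vt^*,\zeta_0)$ has $|\zeta-\zeta_0|\leq Cr^2$ by \eqref{eq:ell}, and then $\dist(\vt,\vt^*)\leq Cr^2$ by \eqref{eq:contract}. By \eqref{eq:stab}, the solutions started at $\bar r$ and at $\bar r'<\bar r$ differ by at most $C\bar r^2$ on $[\bar r,r_1]$. They converge as $\bar r\to0$ to a solution satisfying (i). Since $\dot\ell\leq Cr^q$, the limit $r\to0$ corresponds to $t\to-\infty$.

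Claim (ii) is \eqref{eq:stab}, because $\int|B|r^{-q}\,\mathrm d\ell\leq\epsilon/q$; this bound also keeps the solution in the region where \eqref{eq:ell} holds. Uniqueness follows from (ii) with $B=0$ and $\bar r\to0$. For (iii), the constants are locally uniform in $F$, so the orbit is a uniform limit of solutions that depend continuously on $F$.
\end{proof}

\subsubsection{The Race}
\begin{lemma}[Unique Winner]\label{lem:race}
Let $\bar r=(\log d)^2/\sqrt d$. With probability tending to one, some coordinate $k^*$ is the first to reach $|\theta_{k^*}|=\bar r$, at a time with the asymptotics stated for $t_d$. At that time its direction is within $o(1)$ of a leading direction, and
\[
\max_{k\neq k^*}|\theta_k|=o(\bar r),\qquad\max_k|\omega_k-\omega_0|=o(1),\qquad y=y_0+o(1).
\]
\end{lemma}
\begin{proof}
Put $\xi_k=\sqrt d\,\theta_k$, so that the $\xi_k(0)$ are independent standard Gaussian vectors. Let $\beta=\omega_0d^{-q/2}$, $\tilde A=A/\beta$ and $\tilde\Lambda=\Lambda/\beta$. In the time $\sigma=\beta t$, \eqref{eq:coord} becomes
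\begin{equation}\label{eq:xi}
\xi_k'=\frac{\omega_k}{\omega_0}\nabla H(\xi_k)-\tilde\Lambda\xi_k,\qquad
\omega_k'=\frac{\eta H(\xi_k)}{\omega_0d},\qquad y'=\frac{Y}{\beta},\qquad
\tilde A=\frac1d\sum_k\frac{\omega_k}{\omega_0}\xi_k^\otimes .
\end{equation}
Define
\[
\rho=\sqrt{2\log d},\qquad\sigma_d=\frac1{mqh\rho^q},\qquad\epsilon=(\log d)^{-1/8},
\]
and note that $\sigma_d^2\leq C/\log d=C\epsilon^8$. Let $\bar\sigma$ be the smaller of $2\sigma_d$ and the first time at which $\max_k|\xi_k|=(\log d)^2$. All estimates below hold with probability tending to one, uniformly in $k$ and in $\sigma\leq\bar\sigma$.

The radius and direction of $\xi_k(0)$ are independent, and
\[
e^{-u^2/2}\leq\mathbb P(|\xi_k(0)|>u)\leq C(1+u)^Pe^{-u^2/2}.
\]
Since $\epsilon^4\log d=\sqrt{\log d}$, we may assume the following.
\begin{enumerate}[label=(\alph*)]
\item $\max_k|\xi_k(0)|\leq(1+\epsilon^4)\rho$.
\item Some $\xi_k(0)$ has norm at least $(1-\epsilon^4)\rho$ and direction within $\epsilon^4$ of a leading direction.
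\item $|\tilde A(0)|+|y(0)-y_0|\leq d^{-1/3}$, by Chebyshev's inequality.
\end{enumerate}

\emph{(1) The Feedback Is Deterministic to Leading Order.}
As long as $|\tilde A|\leq1$, we have $|\tilde\Lambda|+|y'|\leq C|\tilde A|$, $H=H_0+o(1)$ and $\omega_k/\omega_0=1+O(d^{-1/2})$. Hence $|\xi_k'|\leq C(1+|\xi_k|^q)|\xi_k|$. Choose a small constant $c_0$. A coordinate with $|\xi_k(0)|\leq c_0\rho$ then at most doubles in norm, and it moves by at most $C\sigma_d(1+|\xi_k(0)|^{m-1})$. The remaining coordinates number at most $d^{1-c_0^2/2}$ and have norm at most $(\log d)^2$. So, for each fixed polynomial $f$,
\[
\frac1d\sum_kf(\xi_k(\sigma))=\EE f(\xi_1(0))+o(1).
\]
Differentiate $\tilde A$ using \eqref{eq:xi}. Each of the $m$ terms containing $\nabla H$ has Gaussian expectation $H$, and the terms containing $\tilde\Lambda$ are linear in $\tilde A$. Thus $\tilde A'=mH_0+o(1)+O(|\tilde A|)$, and $\tilde A=m\sigma H_0+o(\sigma_d)$. In particular $|\tilde A|\leq1$ holds up to $\bar\sigma$. Taylor expansion of $\Lambda$, $Y$ and $H$ at $(0,y_0)$ now gives deterministic $\Lambda^{(1)}$, $y^{(2)}$ and $H^{(2)}$, independent of $d$, with
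\begin{equation}\label{eq:feedback}
\tilde\Lambda=\sigma\Lambda^{(1)}+o(\sigma_d),\qquad
y=y_0+\sigma^2y^{(2)}+o(\sigma_d^2),\qquad
\frac{\omega_k}{\omega_0}H=H_0+\sigma^2H^{(2)}+o(\sigma_d^2).
\end{equation}

\emph{(2) Escape Times of Contenders.}
For a given coordinate put $\vt=\xi_k/|\xi_k|$ and $u=(\rho/|\xi_k|)^q$. By \eqref{eq:xi},
\begin{equation}\label{eq:u}
u'=-\frac{D}{mh\sigma_d},\qquad
D=m\frac{\omega_k}{\omega_0}H(\vt)-mqh\sigma_du\,\langle\vt,\tilde\Lambda\vt\rangle .
\end{equation}
When $u\leq2$, \eqref{eq:feedback} gives $D=mH_0(\vt)+O(\sigma_d^2)$.

Call $k$ a \emph{contender} if $|\xi_k(0)|\geq(1-\epsilon)\rho$ and $\vt(0)$ is within $\epsilon$ of a leading direction $\vt^*$. In the time $\ell=\log|\xi_k|$, a contender satisfies $\mathrm d\vt/\mathrm d\ell=V(\vt)+O(\sigma_d^2)$. Let $\hat\vt$ solve $\mathrm d\hat\vt/\mathrm d\ell=V(\hat\vt)$ from the same initial value. By \eqref{eq:contract}, both curves stay within $C\epsilon$ of $\vt^*$, and within $C\sigma_d^2$ of each other. Since $\grad H_0(\vt^*)=0$, this gives $H_0(\vt)=H_0(\hat\vt)+o(\sigma_d^2)$.

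Also $D=mh+o(1)$ and $u(0)=1+o(1)$, so $\sigma=\sigma_d(1-u+o(1))$. Substituting into \eqref{eq:feedback} and \eqref{eq:u},
\begin{gather*}
D=mH_0(\hat\vt)+\sigma_d^2f_{\vt^*}(u)+o(\sigma_d^2),\\
f_{\vt^*}(u)=m(1-u)^2H^{(2)}(\vt^*)-mqh\,u(1-u)\langle\vt^*,\Lambda^{(1)}\vt^*\rangle .
\end{gather*}
Define
\[
T_k=\Big(1-\frac{\sigma_d^2}{mh}\int_0^1f_{\vt^*}(u)\,\mathrm du\Big)\int_{\log|\xi_k(0)|}^\infty\frac{e^{-q\ell}\,\mathrm d\ell}{mH_0(\hat\vt(\ell))} .
\]
The equation for $\hat\vt$ is autonomous. Hence $T_k$ equals $|\xi_k(0)|^{-q}$ times a deterministic function of the initial direction. Integrating $\mathrm d\sigma=-mh\sigma_d\,\mathrm du/D=e^{-q\ell}\,\mathrm d\ell/D$ yields
\begin{equation}\label{eq:T}
T_k-\sigma=(1+o(1))\,\sigma_d\,\big(\rho/|\xi_k(\sigma)|\big)^q+o(\sigma_d^3).
\end{equation}
The contender in (b) has $T_k\leq(1+C\epsilon^4)\sigma_d$. By \eqref{eq:T}, $\bar\sigma\leq(1+C\epsilon^4)\sigma_d$. So some coordinate $k^*$ has norm $(\log d)^2$ at time $\bar\sigma$.

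\emph{(3) The Other Coordinates Lose.}
By \eqref{eq:u}, $\sigma_du'\geq-H_0(\vt)/h-C\epsilon^8$ whenever $u\leq2$. Let $k$ not be a contender. If $|\xi_k(0)|<(1-\epsilon)\rho$, then $u(0)\geq1+\epsilon$. Otherwise $\vt(0)$ is at distance more than $\epsilon$ from the leading directions, and $u(0)\geq1-C\epsilon^4$ by (a). In this second case $|\vt'|\leq C/\sigma_d$ while $u\geq1/2$. The distance therefore exceeds $\epsilon/2$ for a time $c\epsilon\sigma_d$, during which $H_0(\vt)\leq h(1-c\epsilon^2)$ by nondegeneracy. In both cases
\[
u(\bar\sigma)\geq\min\{1/2,\ 1+c\epsilon^3-C\epsilon^4-\bar\sigma/\sigma_d\}\geq c\epsilon^3/2 .
\]
Thus $|\xi_k(\bar\sigma)|\leq C\rho\epsilon^{-3}\leq\log d$. In particular $k^*$ is a contender, and $\bar\sigma=(1+o(1))\sigma_d$.

\emph{(4) There Is No Tie.}
Set $T_k=\infty$ for non-contenders, let $T_{(1)}\leq T_{(2)}$ be the two smallest values, and fix $\delta\in(0,1)$. Condition on all initial directions and on all initial radii except the $k$-th. Then $T_k=T_{(1)}<\infty$ exactly when $|\xi_k(0)|$ exceeds a threshold $\rho'$. If in addition $T_{(2)}\leq(1+\delta/\log d)T_{(1)}$, then $|\xi_k(0)|\leq(1+\delta/\log d)\rho'$. The hazard rate of $|\xi_k(0)|$ at a radius $s$ is at most $s$. For $\rho'\leq2\rho$, the second event therefore has probability at most $C\delta$ given the first. Summing over $k$ and using (a),
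\[
\mathbb P\big(T_{(2)}>(1+\delta/\log d)\,T_{(1)}\big)\geq1-C\delta-o(1).
\]
Work on this event. Since $\sigma_d^3\leq C\sigma_d/\log d$, \eqref{eq:T} gives
\[
T_{(1)}\geq\bar\sigma-o(\sigma_d/\log d),\qquad T_{k^*}=\bar\sigma+o(\sigma_d/\log d).
\]
So $T_{k^*}=T_{(1)}$, and every other contender has $T_k-\bar\sigma\geq\delta\sigma_d/(2\log d)$. By \eqref{eq:T} again, its norm is at most $\rho(3\log d/\delta)^{1/q}=o((\log d)^2)$. Letting $\delta\to0$ slowly and undoing the rescaling proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
It remains to prove (ii). Start from the time in Lemma~\ref{lem:race}. The winner solves the forced system with $B=\sum_{k\neq k^*}\omega_k\theta_k^\otimes$. Let $\delta(t)=\max_{k\neq k^*}|\theta_k|$, with initial value $\bar\delta=o(\bar r)$. Note that $\sum_k|\theta_k|^2=\sum_i\tr\Sigma_i$. While $(A,y)$ stays in a compact subset of the domain of $F$ and the $\omega_k$ stay bounded,
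\begin{equation}\label{eq:rest}
|B|\leq C\delta^q,\qquad|\dot\delta|\leq C(\delta^q+|\Lambda|)\,\delta,\qquad\max_{k\neq k^*}|\dot\omega_k|\leq C\delta^m .
\end{equation}
As long as $\delta\leq2\bar\delta$ and $r\leq r_1$, Lemma~\ref{lem:orbit}(ii) applies with $\epsilon=o(1)$. Since $|\Lambda|\leq C(r^m+|B|)$,
\[
\int(\delta^q+|\Lambda|)\,\mathrm dt\leq C\int_{\bar r}^{r_1}\frac{\bar\delta^q+r^m}{r^{m-1}}\,\mathrm dr\leq o(1)+Cr_1^2 .
\]
For small $r_1$, \eqref{eq:rest} then shows that $\delta$ stays below $2\bar\delta$, and that the other weights move by $o(1)$. So the winner reaches radius $r_1$ within $o(1)$ of its escape orbit. Call this time $t_d$, and shift each orbit to have radius $r_1$ at time zero. This stage lasts at most $C\bar r^{-q}$, which is negligible compared with $(d/\log d)^{q/2}$. Gronwall's inequality, applied to \eqref{eq:rest} and the forced system, gives convergence on every compact interval around $t_d$ on which the orbits exist.
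\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}\label{app:pairs}
\begin{proof}
Stack the normalized embeddings of all symbols as the rows of $U$. Then $\LL=f(K)$ with $K=UU^\top$, where $f$ is convex and analytic. The norms of the unnormalized embeddings are conserved. Let $D$ be the diagonal matrix of their inverse squares. The flow is
\[
\dot U=-DSU,\qquad S=2\nabla f(K)-\diag(2\nabla f(K)K).
\]
This is an analytic gradient flow on a compact manifold, so it converges \cite{Loj}, and $S_\infty U_\infty=0$.

Write $U(t)=Z(t)U(0)$, where $\dot Z=-DSZ$ and $Z(0)=I$. Almost surely $U(0)$ has full row rank, so $Z$ is bounded. Suppose that $S_\infty$ has a negative eigenvalue. Then the symmetric matrix $-D^{1/2}S_\infty D^{1/2}$ has a positive top eigenvalue. For large $t$, a narrow cone around its top eigenspace is invariant under $\dot z=-D^{1/2}S(t)D^{1/2}z$, and nonzero solutions in it grow exponentially. As $Z(t)$ is invertible, this contradicts boundedness. Thus $S_\infty\succeq0$. For any $K'\succeq0$ with unit diagonal, convexity gives
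\[
f(K')-f(K_\infty)\geq\tfrac12\langle S_\infty,K'-K_\infty\rangle=\tfrac12\langle S_\infty,K'\rangle\geq0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}\label{app:trap}
The residual $R_{s\chi}$ need not be small, since it contains everything that has not been learned. The next lemma shows that the normalization does not see that part.

\begin{lemma}[Marginals of the Residual]\label{lem:marg}
Let $\chi$ be a parity, let $s\geq0$, and let $f\geq0$ be a bounded function of one modality $x_j$. Then
\[
ce^{-2s}\,\EE f\leq\int\chi f\,\mathrm dR_{s\chi}\leq Ce^{-2s}\,\EE f ,
\]
with constants depending only on a lower bound for the probabilities $\mu_i(\chi_i=\pm1)$. If $\EE\chi_i=0$ for all $i$, the integral equals $(1-\tanh s)\,\EE f$, for $f$ of either sign.
\end{lemma}
\begin{proof}
Draw $x\sim\mu$ and resample $x_i$ from $\mu^{s\chi}_{x_i|x_{-i}}$. Let $\pi_\pm=\mu_i(\chi_i=\pm1)$. Almost surely $\prod_{l\neq i}\chi_l(x_l)=\chi_i(x_i)$. So, given $\chi_i(x_i)=\pm1$, the sign is flipped with probability
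\[
\lambda=\frac{\pi_\mp e^{-2s}}{\pi_\pm+\pi_\mp e^{-2s}}\in[ce^{-2s},Ce^{-2s}].
\]
Given its sign, the new point has law $\mu_i$ conditioned on that sign. Resampling therefore lowers the mean of $\chi f$ by
\[
2\,\EE[\lambda f]\quad\text{if }j\neq i,\qquad
\EE[\lambda]\big(\EE[f\,|\,\chi_i=1]+\EE[f\,|\,\chi_i=-1]\big)\quad\text{if }j=i .
\]
Both lie between $ce^{-2s}\EE f$ and $Ce^{-2s}\EE f$. If $\pi_\pm=1/2$, both equal $2\EE f/(1+e^{2s})=(1-\tanh s)\EE f$. Averaging over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Choose $\epsilon$ so that the two hypotheses on $(\theta^\circ,v^\circ)$ hold uniformly within distance $2\epsilon$. We work while $(\theta_1,v)$ is in this neighborhood, $\max_{k\geq2}|\omega_k|\leq3\omega_0$ and $b\leq1$. Write $\omega=\omega_1$.

\emph{(1) Local Estimates.} With $\Sigma_i'=\sum_{k\geq2}w_{ik}w_{ik}^\top$,
\[
\Phi=\omega\chi\prod_i\Big(1+\frac{\psi_i^\top\Sigma_i'\psi_i}{\langle w_{i1},\psi_i\rangle^2}\Big)^{-1/2}
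+\frac{\sum_{k\geq2}\omega_k\prod_i\langle w_{ik},\psi_i\rangle}{\prod_i|W_i\psi_i|}.
\]
The denominators are bounded below, $|\Sigma_i'|\leq b$, and $\sum_{k\geq2}|\theta_k|^m\leq b^{3/2}$. Therefore, uniformly in $x$,
\begin{equation}\label{eq:local}
|\Phi-\omega\chi|+|\nabla_{\theta_1,v}\Phi|\leq C(1+\omega)b,\qquad|\partial_\omega\Phi-\chi|\leq Cb .
\end{equation}
By \eqref{eq:R}, $\|R_\Phi-R_{\omega\chi}\|\leq C(1+\omega)b$. Apply Lemma~\ref{lem:marg} in \eqref{eq:HL} with $f=\langle\ee,\psi_j\rangle^2/|W_j\psi_j|^2$ for unit vectors $\ee$. Apply it with $f=1$ in $\dot\omega=\eta\int\partial_\omega\Phi\,\mathrm dR_\Phi$. This gives
\[
\Lambda\succeq\big(c\omega e^{-2\omega}-C(1+\omega)^2b\big)I,\qquad
\eta\big(ce^{-2\omega}-C(1+\omega)b\big)\leq\dot\omega\leq C\eta\big(e^{-2\omega}+(1+\omega)b\big).
\]
By \eqref{eq:coord}, $\dot b=2\sum_{k\geq2}\big(m\omega_kH(\theta_k)-\langle\theta_k,\Lambda\theta_k\rangle\big)$, and $|H|\leq C$. Hence
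\begin{equation}\label{eq:b}
\dot b\leq\big(-c\omega e^{-2\omega}+C(1+\omega)^2b+Cb^{1/2}\big)b,\qquad
|\dot\theta_1|+|\dot v|+\max_{k\geq2}|\dot\omega_k|\leq C(1+\omega)b .
\end{equation}

\emph{(2) The Case $\eta>0$.} Take $\omega_*$ large. While $\omega\geq\omega_*$ and $b\leq e^{-6\omega}$, the estimates above give
\[
c\eta e^{-2\omega}\leq\dot\omega\leq C\eta e^{-2\omega},\qquad
\frac{\mathrm db}{\mathrm d\omega}\leq-\frac{c\omega}{\eta}\,b\leq-7b .
\]
So these two conditions persist. By \eqref{eq:b}, the total displacement of $\theta_1$, of $v$ and of each $\omega_k$, $k\geq2$, is at most $C\eta^{-1}\int_{\omega_*}^\infty(1+\omega)e^{-4\omega}\,\mathrm d\omega$. For large $\omega_*$ this is less than $\min(\epsilon,\omega_0)$. The flow thus never leaves the region in which we work. It is global, $\omega\to\infty$, and $(1+\omega)b\to0$.

\emph{(3) The Case $\eta=0$.} Now $\omega=\omega_0$. For small $b_*$, \eqref{eq:b} gives $\dot b\leq-cb$ and a total displacement of at most $Cb_*<\epsilon$. Again the flow is global and $b\to0$.

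\emph{(4) Conclusion.} In both cases \eqref{eq:local} gives $\|\Phi_t-\omega\chi\|_\infty\to0$. The value $\LL(\omega\chi)$ depends only on the law of the signs $(\chi_i)_i$. Applying \eqref{eq:kl} to that law gives $\LL(\omega\chi)\geq-\log2$. The loss is $2$-Lipschitz in the supremum norm and does not increase along the flow. Hence $\LL(\Phi_t)\geq-\log2$ at all times.
\end{proof}

\begin{remark}[Uniformity]\label{rem:unif}
The constants depend on the data and backbones only through the margin, the least eigenvalues of $\EE[\psi_i\psi_i^\top]$, the probabilities $\mu_i(\chi_i=\pm1)$, and bounds on $\psi_i$ and $\nabla_v\psi_i$. They are therefore uniform under the perturbations in Theorem~\ref{thm:main} that preserve the parity. If $\eta=0$, the parity need not be preserved. Indeed $\Phi$ is then bounded, so replacing $\mu$ by $\mu'$ changes $\Lambda$ by $O(\|\mu'-\mu\|)$, and Steps (3) and (4) are unaffected.
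\end{remark}

\subsection{Proof of Theorem~\ref{thm:main} and its Corollaries}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(1) The Escape Orbit.} Fix a leading direction, with $a$, $\chi$ and $\ee_i$ as in Definition~\ref{def:pd}. We seek a solution of \eqref{eq:one} of the form
\[
w_i=w\,\ee_i,\qquad\Sigma_i-w_iw_i^\top=e^{-2a^2J}\ee_i\ee_i^\top+e^{-2J}I_{\ee_i^\perp},
\]
with scalars $w,J>0$. Since $|\varphi_i|^2\equiv p$, the quantity
\[
Q=\psi_i^\top\Sigma_i\psi_i=a^2w^2+a^2e^{-2a^2J}+pe^{-2J}
\]
does not depend on $x_i$. So $\Phi=s\chi$, with $s=\omega(aw)^mQ^{-m/2}$. Put $\kappa=s(1-\tanh s)$. We have $\prod_{j\neq i}\chi_j=\chi_i\chi$, $\EE[\chi_i\psi_i]=a\ee_i$ and $\EE[\psi_i\psi_i^\top]=a^2\ee_i\ee_i^\top+I_{\ee_i^\perp}$. Lemma~\ref{lem:marg} and \eqref{eq:HL} then give
\[
\omega\nabla_{w_i}H(\theta)=\frac\kappa w\,\ee_i,\qquad\omega H(\theta)=\kappa,\qquad
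\Lambda_i=\frac\kappa Q\big(a^2\ee_i\ee_i^\top+I_{\ee_i^\perp}\big).
\]
Under \eqref{eq:one}, the matrix $\Sigma_i'=\Sigma_i-w_iw_i^\top$ obeys $\dot\Sigma_i'=-\Lambda_i\Sigma_i'-\Sigma_i'\Lambda_i$. The ansatz is therefore a solution provided that
\[
\dot J=\frac\kappa Q,\qquad w\dot w=\big(a^2e^{-2a^2J}+pe^{-2J}\big)\dot J,\qquad\omega\dot\omega=\eta Q\dot J .
\]
The last two equations are solved by
\[
w^2=1-e^{-2a^2J}+p(1-e^{-2J}),\qquad\omega^2=\omega_0^2+2\eta\int_0^JQ\,\mathrm dJ',
\]
and then $a^2\leq Q\leq a^2(1+p)+p$. The first becomes an autonomous equation for $J$. Its right side is positive and bounded on $(0,\infty)$, and is $O(J^{m/2})$ at $0$. So $J$ increases from $0$ to $\infty$ as $t$ runs over $\RR$. As $J\to0$, the solution has the limit required in Theorem~\ref{thm:limit}(i). By uniqueness it is the escape orbit.

\emph{(2) Entering the Trap.} As $t\to\infty$, $\theta$ tends to $\theta^\circ=\sqrt{1+p}\,(\ee_1,\dots,\ee_m)$, which satisfies the hypotheses of Theorem~\ref{thm:trap} with $v^\circ=v_0$. Along the orbit,
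\[
b=\sum_i\tr\Sigma_i-|\theta|^2=m\big(e^{-2a^2J}+pe^{-2J}\big),\qquad\omega\leq\omega_0+C\sqrt J .
\]
So $be^{6\omega}\to0$, and $\omega\to\infty$ if $\eta>0$. There are finitely many escape orbits. Hence, at some finite time $t_*$, each satisfies the strict inequalities of its trap. By Theorem~\ref{thm:limit}, with probability tending to one the flow satisfies them at time $t_d+t_*$, with $k^*$ relabeled as $1$. Theorem~\ref{thm:trap} and \eqref{eq:kl} give the conclusion.

\emph{(3) Stability.} As $\varepsilon_0\to0$, the perturbed $F$ converges to the original one in $C^\infty_{\rm loc}$. For small $\varepsilon_0$ the perturbed $H_0$ is nondegenerate, and each of its leading directions continues an original one. By Lemma~\ref{lem:orbit}(iii) and continuous dependence on $[0,t_*]$, its escape orbits exist up to time $t_*$ and satisfy the same strict inequalities there. The traps are uniform by Remark~\ref{rem:unif}, so Step (2) applies again.
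\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xor}]
Neither the flow nor the law of the initialization changes if $\psi_i$ is rotated or multiplied by a constant. We may thus take $\psi_i=(\gamma(x_i))_{\gamma\in\mathcal C}$ for a set $\mathcal C$ of characters of $\{\pm1\}^n$. It consists of the $n$ coordinates, of the coordinates and the constant, or of all characters. Each $\mu_{-i}\otimes\mu_i$ is uniform on $\XX$. So $H_0(\theta)$ is a positive multiple of $\sum_{\gamma\neq1}\prod_iw_{i,\gamma}$. With $r_\gamma^2=\sum_iw_{i,\gamma}^2$ and $|\theta|=1$,
\[
\sum_{\gamma\neq1}\prod_iw_{i,\gamma}\leq m^{-m/2}\sum_{\gamma\neq1}r_\gamma^m\leq m^{-m/2}.
\]
Since $m\geq3$, equality requires $\theta$ to be supported on one $\gamma\neq1$, with entries $\pm m^{-1/2}$ whose product is positive. Near such a point, the first inequality loses quadratically in the imbalance of these entries, and the second loses quadratically in the norm of the other entries. So $H_0$ is nondegenerate. By orthogonality of characters, each such point is a parity direction with $a=1$ and $\chi_i=\pm\gamma$. Theorem~\ref{thm:main} applies, and $\II(\mu)=n\log2$.

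For representability, take $\bar g_i(x_i)=(x_i,0)/\sqrt n$ with equal weights tending to infinity. The correct completion of $x_{-i}$ is the unique maximizer of the score, so $-\LL\to n\log2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $\ee$ be the first basis vector. The tensor $H_0$ is a positive multiple of $a^{-m}\int\bigotimes_i\psi_i\,\mathrm dR_0$. By Lemma~\ref{lem:marg} with $s=0$, the entry of this tensor at $(\ee,\dots,\ee)$ is $1$, and the entries with exactly one index in $\ee^\perp$ vanish. All other entries are $O(a^{-2})$. The maximizers of $\ee^{\otimes m}$ are the points $m^{-1/2}(\pm\ee,\dots,\pm\ee)$ with positive product of signs. They are nondegenerate, and the vanishing entries make them critical points of $H_0$ for every $a$. By the implicit function theorem, for large $a$ they are exactly the leading directions, and they remain nondegenerate. Each is a parity direction. Finally, $\II(\mu)=\log2+\II(\nu)$ by independence.
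\end{proof}

\subsection{Proof of Proposition~\ref{prop:lm}}\label{app:lm}
\begin{proof}
Let $\theta_k=(\bar g_i(x_i)_k)_{i,x_i}$, and let $\Psi(\theta_k)\in\RR^M$ consist of $\theta_k^\otimes$ and the numbers $|\bar g_i(x_i)_k|^m$. The map $\Psi$ is positively homogeneous of degree $m$. Both the score and the constraints are linear in $\sum_k\Psi(\theta_k)$.

If more than $M$ coordinates are nonzero, there is a relation $\sum_kc_k\Psi(\theta_k)=0$ among them with $\max_kc_k=1$. The path $(1-tc_k)^{1/m}\theta_k$, $0\leq t\leq1$, preserves $\sum_k\Psi(\theta_k)$ and removes a coordinate. Repeating this, we reach a configuration $\theta$ with at most $M$ nonzero coordinates and the same loss.

By compactness and the same reduction, there is a global minimizer $\theta^*$ with at most $M$ nonzero coordinates. Since $d\geq2M$, we may permute them to be disjoint from those of $\theta$. The path $(1-t)^{1/m}\theta+t^{1/m}\theta^*$ satisfies the constraints, and its score is affine in $t$. The loss along it is convex and minimal at $t=1$, so it does not increase.
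\end{proof}

\end{document}
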